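# Short Proofs of the Convergence Results for an Augmented Lagrangian Method with Exponential Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** Echebest, Sánchez and Schuverdt obtained two theorems on a safeguarded exponential Augmented Lagrangian method for inequality constrained problems. By the first, feasible limit points satisfying the constant positive generator condition are Karush–Kuhn–Tucker points. The second bounds the penalty parameters along a convergent run. It assumes linear independence, second-order sufficiency, strict complementarity, a large enough safeguard and accurately solved subproblems. We derive both theorems from one scalar inequality and one elementary matrix estimate, and we weaken two hypotheses of the second. The second theorem needs a positive reduction factor in the penalty test. The original proof uses this tacitly, and an example shows that it cannot be omitted.

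**Keywords** Nonlinear programming · Exponential multiplier method · Global convergence · Constraint qualifications · Penalty parameters

**Mathematics Subject Classification** 65K05 · 90C30

## 1 Introduction

An Augmented Lagrangian method alternates between the approximate minimization of a penalized Lagrangian and an update of the multipliers and the penalty parameter. The classical penalty is quadratic [1,2]. The exponential penalty, studied for convex problems in [3], has the advantage of preserving the smoothness of the data in the presence of inequality constraints.

Echebest, Sánchez and Schuverdt [4] combined the exponential penalty with the safeguarded scheme of [5] for nonconvex problems. They proved global convergence [4, Theorem 2.1] under the constant positive generator (CPG) condition of [6], and boundedness of the penalty parameters [4, Theorem 3.1] under classical second-order assumptions. Here we give shorter, self-contained proofs of both theorems.

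The known route to global convergence shows that feasible limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions approximately, and then applies a constraint qualification; see [6,7] and, for recent algorithms, [8,9]. For the penalty parameters there are two routes. The proof in [4], which follows [5,10], applies the implicit function theorem to a system depending on the inverse of the penalty parameter. It takes three lemmas, two propositions and a corollary. The other route, developed for the quadratic penalty in [11–13], starts from a local error bound. In [11,12] this bound is imported from the perturbation theory of KKT systems, and the penalty test includes a stationarity residual that the test in [4] lacks.

Our main observation is that, by the mean value theorem, the quantity monitored in the penalty test of [4] dominates a complementarity product. The constant is one, whatever the penalty parameter; see (6). After this observation the exponential function disappears from the proofs. All that is needed besides is the standard fact that a matrix with no nonzero null vector in a closed cone remains bounded below on that cone after a small perturbation.

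For global convergence the saving is modest, because the original proof is already short and CPG enters through the same mechanism as in [4,6]. For the penalty parameters, the whole apparatus of [4] is replaced by one linear system and a few lines of estimates. The idea of using an error bound for this purpose is taken from [11,12]. However, we need no perturbation theory, no implicit function theorem and no preliminary result on rates of convergence.

The paper has the following structure. Section 2 recalls the algorithm and proves global convergence. Section 3 deals with the penalty parameters. Two examples are given in Sect. 4, and Sects. 5 and 6 contain perspectives and conclusions.

## 2 The Method and Its Global Convergence

We begin with notation. The symbol $\|\cdot\|$ stands for the maximum norm and its induced matrix norm. For an index set $J$, $v_J$ is the corresponding subvector of $v$. The matrix $\nabla g(x)$ has columns $\nabla g_j(x)$, and $\nabla g_J(x)$ consists of the columns indexed by $J$.

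The problem is

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable on an open set containing the feasible set and the iterates. Its Lagrangian and its exponential Augmented Lagrangian are

$$l(x,\mu)=f(x)+\mu^Tg(x),\qquad L(x,\mu,\rho)=f(x)+\sum_{j=1}^p\frac{\mu_j}{\rho}\left(e^{\rho g_j(x)}-1\right).$$

Given a feasible point $x^*$, we write $A=\{j:g_j(x^*)=0\}$ and $N=\{j:g_j(x^*)<0\}$. The point $x^*$ is a KKT point, with multiplier $\mu^*$, if $\nabla_xl(x^*,\mu^*)=0$, $\mu^*\ge0$ and $\mu^*_N=0$.

**Algorithm 2.1** [4] Choose $0\le\tau<1$, $\gamma>1$, $\rho_1>0$, vectors $0\le\bar\mu^1\le\bar\mu^{\max}$ and $\sigma^0$ in $\mathbb R^p$, and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. For $k=1,2,\dots$ perform the following steps.

*Step 1.* Find $x^k$ such that

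$$\|\nabla_xL(x^k,\bar\mu^k,\rho_k)\|\le\varepsilon_k. \tag{2}$$

*Step 2.* For $j=1,\dots,p$, set

$$\mu_j^{k+1}=\bar\mu_j^ke^{\rho_kg_j(x^k)},\qquad \bar\mu_j^{k+1}=\min\{\mu_j^{k+1},\bar\mu_j^{\max}\}, \tag{3}$$

$$\sigma_j^k=\frac{\mu_j^{k+1}-\bar\mu_j^k}{\rho_k}. \tag{4}$$

*Step 3.* Set $\rho_{k+1}=\rho_k$ if $\|\sigma^k\|\le\tau\|\sigma^{k-1}\|$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

The particular choice of $\sigma^0$ made in [4] plays no role. As in [4], the results concern infinite runs, that is, runs in which Step 1 always succeeds. By (3), we have $\mu^{k+1}\ge0$, and (2) reads

$$\|\nabla f(x^k)+\nabla g(x^k)\mu^{k+1}\|\le\varepsilon_k. \tag{5}$$

We now recall CPG for problem (1). For disjoint index sets $I$ and $J$, put

$$\Lambda(I,J)=\{\lambda\in\mathbb R^{I\cup J}:\lambda_J\ge0\},\qquad S(I,J;y)=\{\nabla g_{I\cup J}(y)\lambda:\lambda\in\Lambda(I,J)\}.$$

Thus $x^*$ is a KKT point exactly when $-\nabla f(x^*)\in S(\emptyset,A;x^*)$. The pair $(I,J)$ is *positively linearly independent* at $x^*$ if $\nabla g_{I\cup J}(x^*)\lambda\ne0$ for every nonzero $\lambda\in\Lambda(I,J)$.

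**Definition 2.1** [6] Let $x^*$ be feasible and let $J_+=\{j\in A:-\nabla g_j(x^*)\notin S(\emptyset,A;x^*)\}$. The CPG condition holds at $x^*$ if there is a pair $(I,J_+)$, positively linearly independent at $x^*$, such that

$$S(\emptyset,A;y)\subset S(I,J_+;y)$$

for all $y$ near $x^*$, with equality at $y=x^*$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x^*$ if some $d$ satisfies $\nabla g_j(x^*)^Td<0$ for all $j\in A$. Taking inner products with $d$ shows that $(\emptyset,A)$ is then positively linearly independent.

The next two statements are the only tools used in this paper.

**Proposition 2.1** *For all $k\ge1$ and all $j$,*

$$\min\{\bar\mu_j^k,\mu_j^{k+1}\}\,|g_j(x^k)|\le|\sigma_j^k|. \tag{6}$$

*Consequently, if a subsequence $\{x^k\}_{k\in K}$ converges to a feasible point $x^*$, then $\lim_{k\in K}\mu_N^{k+1}=0$.*

*Proof* The number $\sigma_j^k$ is the difference quotient of the monotone function $t\mapsto\bar\mu_j^ke^{tg_j(x^k)}$ on $[0,\rho_k]$. By the mean value theorem it equals $m\,g_j(x^k)$ for some $m$ between $\bar\mu_j^k$ and $\mu_j^{k+1}$. This gives (6).

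For $j\in N$ and large $k\in K$ we have $g_j(x^k)<0$, so $0\le\mu_j^{k+1}\le\bar\mu_j^k$ and

$$\mu_j^{k+1}|g_j(x^k)|\le|\sigma_j^k|\le\bar\mu_j^{\max}/\rho_k.$$

The middle term tends to zero, because Step 3 forces $\sigma^k\to0$ unless $\rho_k\to\infty$. Since $g_j(x^*)\neq0$, the claim follows. □

**Lemma 2.1** *Let $\Lambda\subset\mathbb R^m$ be a closed cone, and let $B_k\to B$ be matrices such that $Bz\ne0$ for every nonzero $z\in\Lambda$. Then there is $C>0$ such that, for all large $k$,*

$$\|z\|\le C\|B_kz\|\quad\text{for all }z\in\Lambda.$$

*Proof* We may assume $\Lambda\ne\{0\}$. Let $c>0$ be the minimum of $\|Bz\|$ over the unit vectors of $\Lambda$. Once $\|B_k-B\|\le c/2$, we have $\|B_kz\|\ge(c/2)\|z\|$ on $\Lambda$. □

This standard lemma is a quantitative form of the normalization argument in [4,6]. We can now prove [4, Theorem 2.1].

**Theorem 2.1** *Let $\{x^k\}$ be generated by Algorithm 2.1, and let a subsequence $\{x^k\}_{k\in K}$ converge to a feasible point $x^*$. If CPG holds at $x^*$, then $x^*$ is a KKT point of (1). If MFCQ holds at $x^*$, then $\{\mu^{k+1}\}_{k\in K}$ is bounded.*

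*Proof* By (5) and Proposition 2.1, along $K$,

$$v^k:=\nabla g_A(x^k)\mu_A^{k+1}\to-\nabla f(x^*).$$

Under CPG, for large $k\in K$ we can write $v^k=\nabla g_{I\cup J_+}(x^k)\lambda^k$ with $\lambda^k\in\Lambda(I,J_+)$. Lemma 2.1 gives $\|\lambda^k\|\le C\|v^k\|$. Hence $\{\lambda^k\}$ has a limit point $\lambda\in\Lambda(I,J_+)$, and

$$-\nabla f(x^*)=\nabla g_{I\cup J_+}(x^*)\lambda\in S(I,J_+;x^*)=S(\emptyset,A;x^*).$$

Under MFCQ, Lemma 2.1 on $\Lambda(\emptyset,A)$ gives $\|\mu_A^{k+1}\|\le C\|v^k\|$ for large $k\in K$, while $\mu_N^{k+1}\to0$. □

## 3 Boundedness of the Penalty Parameters

Large penalty parameters make the subproblems ill-conditioned, so one wants to know when Step 3 increases them only finitely often. We use the hypotheses of [4, Sect. 3], except that the inequality in Assumption 4 is strict there.

**Assumption 1** The sequence $\{x^k\}$ generated by Algorithm 2.1 converges to a feasible point $x^*$, near which $f$ and $g$ are twice continuously differentiable.

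**Assumption 2** The columns of $\nabla g_A(x^*)$ are linearly independent.

**Assumption 3** The point $x^*$ is a KKT point whose multiplier satisfies $\mu_j^*>0$ for all $j\in A$. The matrix $H=\nabla^2_{xx}l(x^*,\mu^*)$ satisfies $d^THd>0$ whenever $d\ne0$ and $\nabla g_A(x^*)^Td=0$.

**Assumption 4** $\mu^*\le\bar\mu^{\max}$.

**Theorem 3.1** *Let Assumptions 1–4 hold and let $\tau>0$. Suppose that, for some constant $\eta$ and all large $k$,*

$$\varepsilon_k\le\eta\|\sigma^k\|. \tag{7}$$

*Then $\{\rho_k\}$ is bounded.*

*Proof* For large $k$, let $H_k$ and $G_k$ be the averages of $\nabla^2_{xx}l(\cdot,\mu^*)$ and $\nabla g_A$ over the segment from $x^*$ to $x^k$. Define the linear maps

$$B_k(d,w)=\left(H_kd+\nabla g(x^k)w,\;G_k^Td,\;w_N\right).$$

Since $\nabla_xl(x^*,\mu^*)$, $g_A(x^*)$ and $\mu_N^*$ vanish, the fundamental theorem of calculus gives

$$B_k(x^k-x^*,\mu^{k+1}-\mu^*)=\left(\nabla_xl(x^k,\mu^{k+1}),\;g_A(x^k),\;\mu_N^{k+1}\right).$$

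The maps $B_k$ converge to $B(d,w)=(Hd+\nabla g(x^*)w,\nabla g_A(x^*)^Td,w_N)$, which is injective. Indeed, if $B(d,w)=0$, then multiplying the first block by $d^T$ and using the other two gives $d^THd=0$. So $d=0$ by Assumption 3, and then $w=0$ by Assumption 2. Lemma 2.1 with $\Lambda=\mathbb R^{n+p}$ and (5) now yield, for large $k$,

$$\|\mu^{k+1}-\mu^*\|\le C\max\left\{\varepsilon_k,\|g_A(x^k)\|,\|\mu_N^{k+1}\|\right\}. \tag{8}$$

The right-hand side tends to zero by Proposition 2.1. Also, (3) and Assumption 4 give

$$\|\bar\mu^k-\mu^*\|\le\|\mu^k-\mu^*\|\qquad(k\ge2). \tag{9}$$

Hence both $\mu^k$ and $\bar\mu^k$ tend to $\mu^*$.

Now consider the two factors on the left of (6). For $j\in A$, the first tends to $\mu_j^*>0$, so $g_j(x^k)=O(\|\sigma^k\|)$. For $j\in N$, the second tends to $|g_j(x^*)|>0$ and the first eventually equals $\mu_j^{k+1}$, so $\mu_j^{k+1}=O(\|\sigma^k\|)$. By (7) and (8), there are therefore $M>0$ and $k_0\ge1$ such that

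$$\|\mu^{k+1}-\mu^*\|\le M\|\sigma^k\|\qquad(k\ge k_0). \tag{10}$$

For $k>k_0$, (4), (9) and (10) give

$$\rho_k\|\sigma^k\|=\|\mu^{k+1}-\bar\mu^k\|\le M\left(\|\sigma^k\|+\|\sigma^{k-1}\|\right).$$

If Step 3 increases the penalty parameter at such an iteration, then $\|\sigma^k\|>\tau\|\sigma^{k-1}\|$, and division by $\|\sigma^k\|$ gives $\rho_k\le M(1+1/\tau)$. Thus no penalty parameter exceeds $\max\{\rho_{k_0+1},\gamma M(1+1/\tau)\}$. □

*Remark 3.1* In [4, Theorem 3.1] the tolerances satisfy $\varepsilon_k\le\eta_k\|\sigma^k\|$ with $\eta_k\to0$, in an arbitrary norm. This implies (7). The algorithm in [4] formally allows $\tau=0$, but the last step of the proof there requires $\tau>0$, and Example 4.1 shows that the statement is false for $\tau=0$.

*Remark 3.2* The injectivity of $B$ is classical; see [14]. Estimate (8) is an elementary counterpart of the error bounds in [11,12]. As with the bound in [12], the multiplier need not be known in advance to be near $\mu^*$. This is why (8) also proves the convergence of the multipliers, which takes a separate argument in [4].

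## 4 Illustrative Examples

The following examples are not needed for the proofs. They show that two hypotheses of Theorem 3.1 cannot be dropped. In both we take $n=p=1$, $\bar\mu^{\max}=2$ and $\varepsilon_k=0$, so (7) holds.

*Example 4.1* (The case $\tau=0$.) Consider

$$\text{minimize }\tfrac12(x-1)^2\quad\text{s.t.}\quad x\le0,$$

with $x^*=0$ and $\mu^*=1$. Take $\tau=0$ and $\bar\mu^1=1/2$. Step 1 solves $x-1+\bar\mu^ke^{\rho_kx}=0$. If $1/2\le\bar\mu^k<1$, the unique root lies in $(0,1)$, and so

$$\bar\mu^k<\mu^{k+1}=1-x^k<1.$$

By induction this holds for all $k$. Hence $\sigma^k>0$ for all $k\ge1$, and $\rho_k\to\infty$. Moreover $e^{\rho_kx^k}=\mu^{k+1}/\bar\mu^k<2$, so $x^k\to0$. Thus Assumptions 1–4 hold, the last one strictly, and yet the penalty parameters are unbounded.

*Example 4.2* (No strict complementarity.) Consider

$$\text{minimize }\tfrac12x^2\quad\text{s.t.}\quad x\le0,$$

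with $x^*=\mu^*=0$. Take any $\tau\in(0,1)$ and $\bar\mu^1=1$. Step 1 gives $\mu^{k+1}=-x^k\in(0,\bar\mu^k)$, so the safeguard never acts and

$$\mu^{k+1}=\mu^ke^{-\rho_k\mu^{k+1}}\qquad(k\ge2).$$

Since $\rho_k\ge\rho_1$, the decreasing sequence $\{\mu^k\}$ has limit zero, and $x^k\to0$. All hypotheses of Theorem 3.1 hold except $\mu^*>0$.

Suppose that $\rho_k$ were eventually equal to a constant $\rho$. Then Step 3 would give $\mu^k=\rho\sum_{i\ge k}|\sigma^i|=O(\tau^k)$ for large $k$, whereas the recursion would give $\mu^{k+1}/\mu^k\to1$. These are incompatible, so $\rho_k\to\infty$.

## 5 Perspectives

The proofs use the exponential function only through (5), (6), the nonnegativity of the multipliers, and the inequality $\mu_j^{k+1}\le\bar\mu_j^k$ for $g_j(x^k)<0$. They therefore apply to any penalty whose multiplier update has these four properties, which bears on the extension proposed in [4, Sect. 5]. In view of Example 4.2, a boundedness theorem for the exponential penalty without strict complementarity would require a change in the algorithm, for instance in the test of Step 3. We have not studied such changes.

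## 6 Conclusions

Inequality (6) and Lemma 2.1 suffice for both theorems of [4]. Feasible limit points satisfying CPG are KKT points, and under MFCQ the corresponding multipliers are bounded. Under Assumptions 1–4 and with $\tau>0$, the penalty parameters are bounded as soon as the subproblem tolerances are at most a constant multiple of $\|\sigma^k\|$.
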